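# A direct proof of the Reich–Salinas theorems on infinite products of discontinuous operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Reich and Salinas on infinite products of possibly discontinuous operators which approximate projections, retractions or resolvents with summable relative errors. Under their hypotheses, we recover all their results on such products in Banach spaces, the Hilbert ball and complete CAT(0) spaces. Two elementary lemmas serve all these settings, and no theorem on the convergence of exact or inexact orbits is assumed.

*2020 Mathematics Subject Classification.* 41A65, 47H09, 47J25.

*Key words and phrases.* Banach space, CAT(0) space, Hilbert ball, inexact orbit, infinite product, nonexpansive operator, uniform convexity.

## 1. Introduction

A classical way to solve the convex feasibility problem, that is, to locate a common point of several closed convex sets, is to project onto the sets in turn. For subspaces of a Hilbert space, this method converges by the theorems of J. von Neumann [15] and I. Halperin [13]. E. Pustylnik and S. Reich [17] showed that it still converges when the projections are replaced by possibly discontinuous approximations with summable relative errors. S. Reich and Z. Salinas [21] carried this result beyond Hilbert space in eleven theorems, which can be stated together as follows.

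Let $X$ be a nonempty closed convex subset of a Banach space, or a complete CAT(0) space. Suppose that the operators $P_i,A_n^{(i)}:X\to X$, $1\le i\le m$, $n\in\mathbb N$, satisfy
$$d(A_n^{(i)}x,P_ix)\le\gamma_n\bigl(1+d(x,o)\bigr)\quad\text{for all }x\in X,\qquad \sum_{n}\gamma_n<\infty,\tag{1.1}$$
where $o\in X$ and $\gamma_n\ge0$. The choice of $o$ is immaterial, since changing it only multiplies the $\gamma_n$ by a constant. For the same reason, (1.1) covers the bounds $\gamma_n\|x\|$ and $\gamma_nd(x_*,x)$ used in [21].

An *expression* is formed from $m$ letters by finitely many compositions $SU$ and pointwise convex combinations $(1-t)S\oplus tU$, $0<t<1$. Given an expression $W$ in which every letter occurs and a point $x_1\in X$, put
$$T=W(P_1,\dots,P_m),\qquad T_n=W(A_n^{(1)},\dots,A_n^{(m)}),\qquad x_{n+1}=T_nx_n.\tag{1.2}$$
We call $(x_n)$ a *perturbed product sequence* of $P_1,\dots,P_m$. This includes the products, convex combinations and convex combinations of products considered in [21].

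Assume that $F:=\bigcap_i\operatorname{Fix}(P_i)$ is nonempty. Then every perturbed product sequence converges in each of the following situations. The limit lies in $F$, except in the third row, where it lies in $\operatorname{Fix}(T)$.

| $X$ | $P_i$ | Convergence | In [21] | Here |
|---|---|---|---|---|
| uniformly convex Banach space | norm-one projections | strong | 4.1, 4.2 | 4.1 |
| symmetric subset of a smooth, uniformly convex space | sunny nonexpansive retractions onto symmetric sets | strong | 4.4, 4.5 | 4.1 |
| uniformly smooth Banach space | norm-one projections | strong | 4.3 | 4.2 |
| subset of $E$, with $E$ and $E^*$ uniformly convex | sunny nonexpansive retractions | weak | 4.6, 4.7 | 4.3 |
| Hilbert ball | nearest point projections, or resolvents of $m$-coaccretive operators | weak | 5.1–5.3 | 5.1 |
| complete CAT(0) space | nearest point projections | weak; metric for boundedly regular sets | 6.3 | 6.1 |

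The proofs in [21] estimate the errors separately for each scheme, in several cases after moving a point of $F$ to the base point by an isometry. They then quote a convergence theorem for the exact orbits of $T$, such as those of [3, 4, 9, 14, 19, 20], and transfer it to inexact orbits. In CAT(0) spaces the transfer rests on a theorem of M. R. Bridson on the uniform convergence of projections onto segments.

Our purpose is to give a simpler proof by working with $(x_n)$ itself. One induction on $W$ controls the errors, and a second shows, under uniform convexity, that $d(x_n,P_ix_n)\to0$. Each conclusion then follows by a short argument. The quoted convergence theorems, the transfer theorems, Bridson's theorem and the isometries are not needed. In particular, the CAT(0) space need not be metrically homogeneous. We also avoid the spectral theory behind the uniformly smooth case [4], so real scalars are allowed there.

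The individual devices have classical sources, which we indicate where they are used. The closest precedents for treating inexact orbits directly are the papers of S. Banert [6] and of D. Ariza-Ruiz, G. López-Acedo and A. Nicolae [1], on cyclic schemes with summable absolute errors in geodesic spaces. Reich and Salinas returned to CAT(0) spaces in [22]. Our contribution is the short common proof, and we claim no priority for the additional generality.

Section 2 lists the standard geometric facts we use, and Section 3 contains the two lemmas. Sections 4, 5 and 6 treat Banach spaces, the Hilbert ball and CAT(0) spaces, respectively.

## 2. Preliminaries

We write $(1-t)u\oplus tv$ for the point of the segment $[u,v]$ at distance $t\,d(u,v)$ from $u$. In a Banach space this means $(1-t)u+tv$. In Banach spaces and in CAT(0) spaces [7, Proposition II.2.2],
$$d\bigl((1-t)u\oplus tv,(1-t)u'\oplus tv'\bigr)\le(1-t)d(u,u')+t\,d(v,v').\tag{2.1}$$

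We use uniform convexity in the following form.

**(U)** *Let $z\in X$, $0<t<1$ and $r\ge 0$. If $\limsup d(u_n,z)\le r$, $\limsup d(v_n,z)\le r$ and $\liminf d((1-t)u_n\oplus tv_n,z)\ge r$, then $d(u_n,v_n)\to0$.*

For brevity, we call an operator $P:X\to X$ *firm* if it is nonexpansive and
$$d(Px,z)\le d\bigl(\tfrac12x\oplus\tfrac12Px,\,z\bigr)\quad\text{for all }x\in X,\ z\in\operatorname{Fix}(P).\tag{2.2}$$
This is a special case of the inequality defining firm nonexpansivity. A nonexpansive $P$ is firm whenever $P(\frac12x\oplus\frac12Px)=Px$ for all $x$.

**2.1. Banach spaces.** See [11, 12] for the following facts. Complex spaces are regarded as real ones. A uniformly convex space is reflexive and satisfies (U). The norm of a smooth space has a Gâteaux derivative $f\in E^*$ at each $s\ne0$, and $f(s)=\|s\|$. A space $E$ is uniformly smooth if and only if $E^*$ is uniformly convex. In that case $E$ is reflexive and its norm is Fréchet differentiable away from $0$.

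A retraction $P$ of a convex set is *sunny* if $P(Px+t(x-Px))=Px$ whenever $t\ge0$ and the argument belongs to the set. Thus sunny nonexpansive retractions are firm. Linear projections of norm one are examples.

**2.2. CAT(0) spaces.** Let $X$ be a complete CAT(0) space. Property (U) follows from the standard inequality [2, Chapter 1]
$$d((1-t)u\oplus tv,z)^2\le(1-t)d(u,z)^2+t\,d(v,z)^2-t(1-t)d(u,v)^2.$$
For a bounded sequence $(y_n)$, the same inequality shows that minimizing sequences of $y\mapsto\limsup d(y_n,y)$ are Cauchy. This function therefore has a unique minimizer, the *asymptotic center* of $(y_n)$ [10, Proposition 7]. A bounded sequence *converges weakly* to $y$ if all its subsequences have asymptotic center $y$.

The nearest point projection $P$ onto a nonempty closed convex set is nonexpansive and maps $[x,Px]$ to $Px$ [7, Proposition II.2.4]. Hence it is firm.

**2.3. The Hilbert ball.** Let $\mathbb B$ be the open unit ball of a complex Hilbert space $H$. Its hyperbolic metric $\rho$ is given by
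$$\cosh\rho(x,y)=\frac{|1-\langle x,y\rangle|}{\sqrt{(1-|x|^2)(1-|y|^2)}},\tag{2.3}$$
and $(\mathbb B,\rho)$ is a complete CAT(0) space [2, 12]. Weak convergence in $\mathbb B$ refers to the weak topology of $H$.

For $r>0$, let $(1+r)u\ominus rv$ be the point reached by prolonging $[v,u]$ beyond $u$ by the length $r\rho(u,v)$. A set $M\subset\mathbb B\times\mathbb B$ is *$m$-coaccretive* if, for each $r>0$,
$$\rho(u,u')\le\rho\bigl((1+r)u\ominus rv,(1+r)u'\ominus rv'\bigr)\quad\text{for all }(u,v),(u',v')\in M,\tag{2.4}$$
and every $x\in\mathbb B$ has the form $(1+r)u\ominus rv$ with $(u,v)\in M$. The *resolvent* is then defined by $J_rx=u$. By (2.4) it is well defined and nonexpansive, and its fixed point set is $\operatorname{Fix}(M):=\{z:(z,z)\in M\}$.

The midpoint of $x$ and $J_rx$ is $(1+\frac r2)u\ominus\frac r2v$. So (2.4), with $r/2$ in place of $r$ and $u'=v'=z$, shows that $J_r$ is firm.

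## 3. Inexact orbits

In this section $P_1,\dots,P_m$ are nonexpansive and $z\in F$. By (2.1), every expression in the $P_i$ is nonexpansive and fixes each point of $F$.

**Lemma 3.1.** *For every perturbed product sequence $(x_n)$, there are numbers $\tau_n\to0$ such that*
$$d(x_{n+k},T^kx_n)\le\tau_n\quad\text{for all }n,k\in\mathbb N.\tag{3.1}$$
*Moreover, $(x_n)$ is bounded and $\lim d(x_n,p)$ exists for each $p\in F$.*

*Proof.* Take $o=z$ in (1.1), and put $w(x)=1+d(x,z)$ and $\lambda_n=1+\gamma_n$. We claim that, for any expression with $N$ occurrences of letters,
$$d(T_nx,Tx)\le(\lambda_n^N-1)\,w(x)\qquad\text{and}\qquad w(T_nx)\le\lambda_n^N\,w(x).\tag{3.2}$$
The second inequality follows from the first, because $w(Tx)\le w(x)$. The first is (1.1) when $N=1$, and it passes to convex combinations by (2.1). For a composition of expressions $S$ and $U$ with $a$ and $b$ occurrences, whose perturbed versions are $S_n$ and $U_n$, induction gives
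$$\begin{aligned}d(S_nU_nx,SUx)&\le d(S_nU_nx,SU_nx)+d(U_nx,Ux)\\&\le\bigl[(\lambda_n^a-1)\lambda_n^b+\lambda_n^b-1\bigr]w(x)=(\lambda_n^{a+b}-1)\,w(x).\end{aligned}$$
This proves (3.2).

Since $\prod_n\lambda_n^N<\infty$, the sequence $(w(x_n))$ is bounded and $\sum_n d(x_{n+1},Tx_n)<\infty$. As $T$ is nonexpansive, (3.1) holds with $\tau_n=\sum_{j\ge n}d(x_{j+1},Tx_j)$. For $p\in F$, it yields
$$d(x_{n+k},p)\le d(x_n,p)+\tau_n,\tag{3.3}$$
whence $\limsup d(x_n,p)\le\liminf d(x_n,p)$. $\square$

For an expression $S$ in the $P_i$, set
$$\delta_S(y)=d(y,z)-d(Sy,z).$$
This function is nonnegative and $2$-Lipschitz. The next lemma is a form of the strong nonexpansivity argument of R. E. Bruck and Reich [9]; see also [19, 20].

**Lemma 3.2.** *Suppose $X$ satisfies (U) and the $P_i$ are firm. Let $T$ be any expression in the $P_i$, and let $(y_n)$ be a bounded sequence with $\delta_T(y_n)\to0$. Then $d(y_n,Ty_n)\to0$, and $d(y_n,P_iy_n)\to0$ for each $P_i$ occurring in $T$.*

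*Proof.* Let first $T=P_i$. Arguing with subsequences, we may assume that $d(y_n,z)\to r$. Then $d(P_iy_n,z)\to r$, and (2.2) and (U) give $d(y_n,P_iy_n)\to0$.

Now let $T$ be $(1-t)S\oplus tU$ or $SU$, where the lemma holds for $S$ and $U$. In both cases $d(y,Ty)\le d(y,Sy)+d(y,Uy)$, so it suffices to show that $\delta_S(y_n)\to0$ and $\delta_U(y_n)\to0$. In the first case this follows from $\delta_T\ge(1-t)\delta_S+t\delta_U$. In the second,
$$\delta_T(y_n)=\delta_U(y_n)+\delta_S(Uy_n),$$
so both terms tend to $0$. Hence $d(y_n,Uy_n)\to0$, and $\delta_S(y_n)\to0$ because $\delta_S$ is Lipschitz. $\square$

**Corollary 3.3.** *If $X$ satisfies (U) and the $P_i$ are firm, then every perturbed product sequence satisfies $d(x_n,x_{n+1})\to0$ and $d(x_n,P_ix_n)\to0$ for all $i$.*

*Proof.* By Lemma 3.1, $d(x_{n+1},Tx_n)\le\tau_n$ and
$$\delta_T(x_n)\le d(x_n,z)-d(x_{n+1},z)+\tau_n\to0.$$
Now apply Lemma 3.2. $\square$

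## 4. Banach spaces

**4.1. The linear and symmetric cases.** These two cases have the same proof, because in both of them the operators are odd. The use of oddness goes back to J.-B. Baillon, Bruck and Reich [5]. Its verification below is the uniqueness argument for sunny nonexpansive retractions [8].

**Theorem 4.1.** *Suppose $E$ is a uniformly convex Banach space and one of the following holds:*

(a) *$X=E$ and the $P_i$ are linear projections of norm one;*

(b) *$E$ is smooth, $X=-X$ is a closed convex subset of $E$, and the $P_i$ are sunny nonexpansive retractions of $X$ onto symmetric sets.*

*Then every perturbed product sequence converges in norm to a point of $F$.*

*Proof.* We first check that each $P=P_i$ is odd in case (b). Put $u=Px$, $v=P(-x)$ and $s=u+v$. Suppose that $s\ne0$, and let $f$ be the derivative of the norm at $s$. For $0\le t\le1$, the operator $P$ maps $u+t(x-u)$ to $u$ and fixes $-v$. Thus $\|s\|\le\|s+t(x-u)\|$, and so $f(x-u)\ge0$. In the same way, $f(-x-v)\ge0$. Adding these inequalities gives $-\|s\|\ge0$, a contradiction.

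In both cases, then, $T$ is odd and $0\in F$. By Lemma 3.1, $r=\lim\|x_n\|$ exists and
$$\|x_{n+k}+x_{l+k}\|\le\|T^kx_n-T^k(-x_l)\|+\tau_n+\tau_l\le\|x_n+x_l\|+\tau_n+\tau_l.$$
Fix $n$ and $l$, and let $k\to\infty$. Since $x_{n+k}-x_{l+k}\to0$ by Corollary 3.3, we obtain
$$2r\le\|x_n+x_l\|+\tau_n+\tau_l.$$
By (U), the sequence $(x_n)$ is Cauchy. Its limit lies in $F$ by Corollary 3.3. $\square$

**4.2. The uniformly smooth case.** Like C. Badea and Y. I. Lyubich [4], we pass to the dual space. In place of their appeal to the boundary spectrum and the Katznelson–Tzafriri theorem, we use a pigeonhole argument familiar from rates of asymptotic regularity (compare [1, Theorem 3.4]).

**Theorem 4.2.** *Suppose $X=E$ is a real or complex uniformly smooth Banach space and the $P_i$ are linear projections of norm one. Then every perturbed product sequence converges in norm to a fixed point of the operator $T$ in (1.2).*

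*Proof.* The adjoint $S=T^*$ is an expression in the norm-one projections $P_i^*$ of the uniformly convex space $E^*$. Take $z=0$ and any sequence of unit vectors $f_k\in E^*$. The numbers $\delta_S(S^jf_k)$, $0\le j<k$, have sum at most $1$, so one of these vectors $g_k=S^jf_k$ satisfies $\delta_S(g_k)\le1/k$. By Lemma 3.2,
$$\|S^k(I-S)f_k\|\le\|(I-S)g_k\|\to0.$$
As the $f_k$ were arbitrary, $\|T^k(I-T)\|=\|S^k(I-S)\|\to0$.

It follows that $(T^k)$ converges pointwise on $\operatorname{Fix}(T)+(I-T)E$. This subspace is dense, as in the mean ergodic theorem. Indeed, let $f\in E^*$ vanish on it, let $x\in E$, and let $p$ be a weak cluster point of $(T^kx)$. Then $(I-T)p=0$ and $f(T^kx)=f(x)$ for all $k$, so $f(x)=f(p)=0$.

Since $\|T^k\|\le1$, the sequence $(T^kx)$ converges for every $x\in E$. Now (3.1) gives $\limsup_{k,l\to\infty}\|x_k-x_l\|\le2\tau_n$ for each $n$, so $(x_n)$ converges. The limit is fixed by $T$ because $\|x_{n+1}-Tx_n\|\le\tau_n$. $\square$

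**4.3. Weak convergence.** Here we adapt an idea from Reich's weak convergence theorem [18], which is to follow a point of the segment joining $x_n$ to a fixed point. The differentiability hypothesis below holds, in particular, when $E^*$ is uniformly convex.

**Theorem 4.3.** *Suppose $E$ is a uniformly convex Banach space whose norm is Fréchet differentiable away from $0$. Let the $P_i$ be sunny nonexpansive retractions of a closed convex set $X\subset E$, with $F\neq\emptyset$. Then every perturbed product sequence converges weakly to a point of $F$.*

*Proof.* The range of $P_i$ is the fixed point set of a nonexpansive operator in a strictly convex space. It is therefore closed and convex, and hence weakly closed. Since $x_n-P_ix_n\to0$ by Corollary 3.3, every weak subsequential limit of $(x_n)$ lies in $F$. By reflexivity, it remains to show that any two such limits $p$ and $q$ coincide.

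Choose indices $n_j<l_j$ tending to infinity with $x_{n_j}\rightharpoonup q$ and $x_{l_j}\rightharpoonup p$. Let $r=\lim\|x_n-p\|$, fix $0<t<1$, and put
$$u_j=p+t(x_{n_j}-p),\qquad v_j=T^{\,l_j-n_j}u_j,\qquad a_j=\frac{x_{l_j}-v_j}{1-t},\qquad b_j=\frac{v_j-p}{t}.$$
By (3.1) and the nonexpansivity of $T$,
$$\|a_j\|\le\|x_{n_j}-p\|+\frac{\tau_{n_j}}{1-t},\qquad\|b_j\|\le\|x_{n_j}-p\|.$$
The vectors $(1-t)a_j+tb_j=x_{l_j}-p$ have norms tending to $r$, so $a_j-b_j\to0$ by (U). These vectors also tend weakly to $0$. Hence $b_j\rightharpoonup0$, that is, $v_j\rightharpoonup p$. Since $Tq=q$, it follows that
$$\|p-q\|\le\liminf_j\|v_j-q\|\le\liminf_j\|u_j-q\|=\liminf_j\|p-q+t(x_{n_j}-p)\|.$$

Suppose that $p\ne q$, and let $f$ be the Fréchet derivative of the norm at $p-q$. As $t\to0$, the last norm equals $\|p-q\|+tf(x_{n_j}-p)+o(t)$, uniformly in $j$. Moreover, $f(x_{n_j}-p)\to f(q-p)=-\|p-q\|$. Thus
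$$\|p-q\|\le(1-t)\|p-q\|+o(t),$$
which is impossible for small $t>0$. $\square$

## 5. The Hilbert ball

The following proof is an argument of the type introduced by Z. Opial [16]. Formula (5.1) makes explicit the known fact that the weak limit of a $\rho$-bounded sequence is its asymptotic center [12, Proposition 21.4].

**Theorem 5.1.** *Suppose each $P_i:\mathbb B\to\mathbb B$ is either the nearest point projection onto a $\rho$-closed, $\rho$-convex set or a resolvent of an $m$-coaccretive operator, and $F\ne\emptyset$. Then every perturbed product sequence converges weakly to a point of $F$.*

*Proof.* By Lemma 3.1, $(x_n)$ is $\rho$-bounded, so $\sup|x_n|<1$. If $x_{n_j}\rightharpoonup p$, then $p\in\mathbb B$, and (2.3) gives, for each $y\in\mathbb B$,
$$\frac{\cosh\rho(x_{n_j},y)}{\cosh\rho(x_{n_j},p)}=\frac{|1-\langle x_{n_j},y\rangle|\sqrt{1-|p|^2}}{|1-\langle x_{n_j},p\rangle|\sqrt{1-|y|^2}}\longrightarrow\cosh\rho(p,y).\tag{5.1}$$
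By Corollary 3.3, $\rho(x_n,P_ip)\le\rho(x_n,p)+o(1)$. Taking $y=P_ip$ in (5.1), we get $\cosh\rho(p,P_ip)\le1$. Thus $p\in F$.

If $q$ is another weak subsequential limit, then $\cosh\rho(x_n,q)/\cosh\rho(x_n,p)$ converges by Lemma 3.1. By (5.1), its limit equals both $\cosh\rho(p,q)$ and $1/\cosh\rho(p,q)$. Hence $p=q$, and $(x_n)$ converges weakly to $p$. $\square$

## 6. CAT(0) spaces

We finish with the usual asymptotic center argument for Fejér-type sequences (compare [3] and [6, Lemma 5]). Sets $F_1,\dots,F_m$ with nonempty intersection $F$ are *boundedly regular* if $d(y_n,F)\to0$ whenever $(y_n)$ is bounded and $\max_i d(y_n,F_i)\to0$.

**Theorem 6.1.** *Suppose $X$ is a complete CAT(0) space and the $P_i$ are the nearest point projections onto closed convex sets $F_i$ with nonempty intersection $F$. Then every perturbed product sequence converges weakly to a point of $F$. If the sets $F_i$ are boundedly regular, it converges to this point in the metric.*

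*Proof.* Let $c$ be the asymptotic center of a subsequence $(y_n)$ of $(x_n)$. By Corollary 3.3,
$$\limsup d(y_n,P_ic)=\limsup d(P_iy_n,P_ic)\le\limsup d(y_n,c).$$
Uniqueness of the center gives $P_ic=c$ for all $i$, so $c\in F$. In particular, the asymptotic center $\bar x$ of the whole sequence lies in $F$. By Lemma 3.1,
$$\lim d(x_n,c)=\lim d(y_n,c)\le\lim d(y_n,\bar x)=\lim d(x_n,\bar x).$$
Hence $c=\bar x$, which proves weak convergence.

If the sets are boundedly regular, then $d(x_n,F)\to0$, because $d(x_n,F_i)=d(x_n,P_ix_n)\to0$. By (3.3),
$$d(x_{n+k},x_n)\le2\,d(x_n,F)+\tau_n.$$
Thus $(x_n)$ is Cauchy, and its limit is its asymptotic center $\bar x$. $\square$

The operators $A_n^{(i)}$ enter the proofs only through (1.1), in Lemma 3.1. None of the theorems, therefore, requires them to be continuous.
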